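# A Nearly Optimal Subgradient Algorithm for Piecewise Smooth Convex Problems with Subgradient Sets of Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a finite convex function on $\mathbb R^n$ with a minimizer within distance $R$ of a starting point. Suppose that, on the ball of radius $6R$ about this point, $F$ is $G$-Lipschitz, consists of smooth pieces with $L$-Lipschitz gradients, and has subgradient sets of dimension at most $k$. For $0<\varepsilon\le GR$, we give a deterministic algorithm which finds an $\varepsilon$-optimal point from

$$O\Big((k+1)\big(\Lambda+\sqrt{\Lambda LR^2/\varepsilon}\,\big)\Big),\qquad \Lambda=\ln(8GR/\varepsilon),$$

evaluations of $F$ and of one subgradient. The bound involves neither $n$ nor the number of pieces. It rests on a theorem showing that, when the subgradient sets have low dimension throughout a ball, each $\delta$-subgradient set at its center lies near an affine subspace of low dimension.

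For $k\ge1$, $L>0$, $n$ large and $G$ not too small, the bound is optimal up to logarithmic factors. This holds even among randomized algorithms that are given the complete subgradient set.

## 1. Introduction

The problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max\Big\{\sum_{j=1}^{\ell}f_{ij}(x);\ i=1,\dots,m\Big\},$$

with finite convex $f_{ij}$, contains the minimax and minisum problems of Chatelon, Hearn and Lowe [3]. When the $f_{ij}$ are piecewise smooth, so is $F$. It may then have an enormous number of pieces although each of its subgradient sets has small dimension. We show that a bound on this dimension is enough to control the cost of solving (P), and we determine that cost up to logarithmic factors.

Two families of methods are distinguished in [3]. The first calculates the complete subgradient set and enlarges it, using approximate subgradients [1], nearly binding functions [7], or neighboring points of nondifferentiability [3]. The second asks an oracle for a value and one subgradient at a time, and accumulates a bundle [12, 23].

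With $G$, $R$ and $\varepsilon$ as in the abstract, the classical bounds on the number of oracle calls are $O((GR/\varepsilon)^2)$ and $O(n\Lambda)$ [17]. Methods combining the two are given in [19, 21]. For a smooth function, $O(1+\sqrt\kappa)$ calls suffice, where $\kappa=LR^2/\varepsilon$ [18].

Between these cases, the global bounds known to us count pieces. For $p$ pieces and quadratic growth with constant $\mu_0$, Zhang and Sra [25] need $O(p^2(L/\mu_0)\ln(1/\varepsilon))$ calls. Lin and Zhang [14] reduce this to $O(p\sqrt{L/\mu_0}\ln(1/\varepsilon))$. Gladin [8] adapts the working dimension of a cutting plane method to the subgradients it meets. The directions spanned by a single subgradient set are central to the $\mathcal{VU}$-theory [13] and to the method of Davis and Jiang [6], but those analyses are local.

We assume only that each subgradient set, taken by itself, has dimension at most $k$. Nothing is assumed about how many kinks there are, how close together they lie, or how their directions vary. There are three results.

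1. At the center of a ball on which the assumption holds, every $\delta$-subgradient set is close to an affine subspace of dimension at most $4k+2$ (Theorem 3.3).
2. Under the hypotheses of the abstract, $O((k+1)(\Lambda+\sqrt{\kappa\Lambda}))$ calls suffice (Theorem 5.4). Under quadratic growth about a unique minimizer, the number $p$ in [14] can therefore be replaced by $k+1$, at the price of a factor at most $\Lambda$ (Corollary 5.5). One can always take $k+1\le p$, and $p$ may be arbitrarily larger.
3. For $k\ge1$, $L>0$ and large $n$, a number $\nu=\Omega\big(k(1+\sqrt\kappa/\ln^{3/2}(2+\kappa))\big)$ of calls is necessary once $GR/\varepsilon\ge48\sqrt\nu$, even if each call returns the complete subgradient set (Theorem 7.3). For smaller $G$, the classical bound is already $O(\nu)$.

Thus, on this class and up to logarithms, one subgradient per call is worth as much as all of them. The results also hold for twice differentiable convex functions whose Hessian has at most $k$ eigenvalues above $L$ at each point.

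The hypothesis is needed on a ball, and not only at the minimizer. A Euclidean norm is not piecewise smooth at its vertex, so the Euclidean location problems of [3] are not covered in general. Our bounds count oracle calls, and we report no computations.

Section 2 gives the definitions, and Section 3 studies the enlarged subgradient set. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 concerns its implementation, and Section 7 proves the lower bound.

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm, $N(x,r)$ for the closed ball of radius $r$ about $x$, and $B=N(0,1)$. The $j$-th largest eigenvalue of a symmetric matrix $Q$ is $\lambda_j(Q)$. For $\delta\ge0$,

$$\partial_\delta F(x)=\{g;\ F(z)\ge F(x)+(g,z-x)-\delta\ \text{ for all }z\}.$$

This set is compact and convex, and $\partial F=\partial_0F$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

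## 2. Definitions and Notations

Throughout, $F$ is a finite convex function on $\mathbb R^n$. No representation of the form (P) is required.

**Definition 2.1** $F$ is *piecewise $L$-smooth* on a set $X$ if each $x\in X$ is the center of an open ball $O$ with the following property. There are finitely many functions with $L$-Lipschitz gradients on $O$, and at each point of $O$ the function $F$ agrees with one of them.

In (P), if each $f_{ij}$ is piecewise $L_{ij}$-smooth, then $F$ is piecewise $L$-smooth with $L=\max_i\sum_jL_{ij}$.

The proofs use only the next condition, which is phrased in the manner of viscosity solutions [5].

**Definition 2.2** $F$ is of *type $(k,L)$* on $X$ if $\lambda_{k+1}(Q)\le L$ whenever $x\in X$, a vector $g$ and a symmetric matrix $Q$ satisfy

$$F(x+w)\ge F(x)+(g,w)+\tfrac12(Qw,w)\quad\text{for all small }w.\tag{2.1}$$

For $k\ge n$ there is no condition.

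**Property 2.1** $F$ is of type $(k,L)$ on $X$ in each of the following cases:

(a) $F$ is piecewise $L$-smooth on $X$, and $\dim\partial F(x)\le k$ for all $x\in X$;

(b) $F$ is twice differentiable, and $\lambda_{k+1}(\nabla^2F(x))\le L$ for all $x\in X$.

*Proof.* In case (b), (2.1) implies $Q\preceq\nabla^2F(x)$.

In case (a), let $f_i$ be the pieces on $O$, and let $O_i$ be the interior of the set where $F=f_i$. These finitely many sets are relatively closed and cover $O$, so the closures $\bar O_i$ also cover $O$. If $x\in\bar O_i$, then $f_i(x)=F(x)$ and $\nabla f_i(x)\in\partial F(x)$, by passage to the limit. Every point near $x$ lies in such an $\bar O_i$.

Let $U$ be the orthogonal complement of $\partial F(x)-\partial F(x)$, and let $g_0\in\partial F(x)$. For small $u\in U$ we obtain

$$F(x\pm u)\le F(x)\pm(g_0,u)+\tfrac L2\|u\|^2.$$

Adding these and comparing with (2.1) gives $(Qu,u)\le L\|u\|^2$ on $U$. Since $U$ has codimension at most $k$, we have $\lambda_{k+1}(Q)\le L$. ||

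**Assumption A.1** $F$ has a minimizer $x^*\in N(x_0,R)$. On $N(x_0,6R)$ it is $G$-Lipschitz and of type $(k,L)$. Also $0<\varepsilon\le GR$.

We put $F^*=F(x^*)$, $\kappa=LR^2/\varepsilon$ and $\Lambda=\ln(8GR/\varepsilon)$.

**Example 1.** Let $f$ be convex with $L$-Lipschitz gradient, let $1\le k\le n$ and $b=r/\sqrt k$, and consider the minisum problem

$$F(x)=f(x)+\sum_{j=1}^n\max\{|x_j|-b,\,0\}.$$

At a point of $N(0,r)$, at most $k$ coordinates satisfy $|x_j|\ge b$. Hence $\dim\partial F\le k$ on this ball. Yet $F$ has at least $\binom n{k-1}$ pieces there, and the directions of its kinks span $\mathbb R^n$.

## 3. Study of the Enlarged Subgradient Set

The proof of Theorem 3.3 of [3] shows that the enlarged set $S(x,\varepsilon',\eta)$ of that paper lies in $\partial_\delta F(x)$ for $\delta=\varepsilon'+2\ell\eta M_0$, where $M_0$ bounds the subgradients of the $f_{ij}$ on $N(x,\eta)$. We therefore study $\partial_\delta F(x)$.

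If this set were wide in many directions, it would contain a large simplex. From such a simplex we shall build a function which touches $F$ from below with too much curvature. Choosing a simplex of maximal volume is a standard device in the theory of widths [20]. We first prove two lemmas.

**Lemma 3.1** Let $s\ge2(k+1)$ and $\omega>0$. Suppose each of $g_1,\dots,g_s$ is at distance greater than $\omega$ from the affine hull of the others. Let $\bar g$ be their mean and $C=\sum_i(g_i-\bar g)(g_i-\bar g)^T$. Then $\lambda_{k+1}(C)>\omega^2/2$.

*Proof.* The vectors $g_i-\bar g$ span a space $W$ of dimension $s-1$, on which $C$ is invertible. Let $b_i\in W$ be the gradient of the $i$-th barycentric coordinate. Then $\|b_i\|<1/\omega$. Moreover $(b_i,g_j-\bar g)$ equals $1-1/s$ for $j=i$ and $-1/s$ otherwise. Hence $Cb_i=g_i-\bar g$, and on $W$

$$\operatorname{tr}C^{-1}=\sum_i\|C^{-1}(g_i-\bar g)\|^2=\sum_i\|b_i\|^2<s/\omega^2.$$

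On the other hand, $\operatorname{tr}C^{-1}\ge(s-1-k)/\lambda_{k+1}(C)$, and $s-1-k\ge s/2$. ||

For vectors $g_1,\dots,g_m$ and $\beta>0$, define

$$\varphi(w)=\max\Big\{\sum_i\pi_i(g_i,w)-\frac\beta2\sum_i\pi_i^2;\ \pi_i\ge0,\ \sum_i\pi_i=1\Big\}.\tag{3.1}$$

**Lemma 3.2** Let $\pi$ attain the maximum in (3.1) at $z$, and let $I=\{i;\ \pi_i>0\}$. Form $\bar g$ and $C$ as in Lemma 3.1 from the $g_i$, $i\in I$. Then, for all small $w$,

$$\varphi(z+w)\ge\varphi(z)+\sum_i\pi_i(g_i,w)+\frac1{2\beta}(Cw,w).$$

*Proof.* Put $d_i=(g_i-\bar g,w)/\beta$ for $i\in I$, and $d_i=0$ otherwise. Then $\sum d_i=0$, so $\pi+d$ is feasible for small $w$. By optimality, $(g_i,z)-\beta\pi_i$ is constant on $I$. The value of $\pi+d$ at $z+w$ is therefore

$$\varphi(z)+\sum_i\pi_i(g_i,w)+\sum_id_i(g_i,w)-\frac\beta2\sum_id_i^2.$$

The last two terms add up to $(Cw,w)/(2\beta)$. ||

**Theorem 3.3** Let $F$ be of type $(k,L)$ on $N(x,r)$, let $\delta>0$, and put

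$$\omega^2=16(k+1)\,\delta\,\big(L+2\delta/r^2\big).\tag{3.2}$$

Then some affine subspace of dimension at most $4k+2$ is within distance $\omega$ of every point of $\partial_\delta F(x)$.

*Proof.* We may take $x=0$ and $F(0)=0$. Suppose the conclusion is false. Put $m=4(k+1)$, and choose $g_1,\dots,g_m\in\partial_\delta F(0)$ spanning a simplex of maximal $(m-1)$-dimensional volume. This volume is positive.

The affine hull of any $m-1$ vertices has dimension $4k+2$, so some point of $\partial_\delta F(0)$ is farther than $\omega$ from it. By maximality, so is the remaining vertex. The same separation holds within any subset of the vertices.

Define $\varphi$ by (3.1) with $\beta=2m\delta$, and let

$$\Theta(w)=F(w)-\varphi(w)+\delta\|w\|^2/r^2.$$

Since $\varphi(0)=-\delta$, we have $\Theta(0)=\delta$. Suppose the maximizer $\pi$ at $w$ has $s(w)$ positive entries. Then $\sum\pi_i^2\ge1/s(w)$, and $F(w)\ge\sum\pi_i(g_i,w)-\delta$. Therefore

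$$\Theta(w)\ge\delta\Big(\frac m{s(w)}-1+\frac{\|w\|^2}{r^2}\Big).\tag{3.3}$$

Thus $\Theta$ attains its minimum at some $z$. From $\Theta(z)\le\delta$, $s(z)\le m$ and (3.3), we get

$$\|z\|\le r,\qquad s(z)\ge m/2=2(k+1).$$

The inequality $\Theta(z+w)\ge\Theta(z)$ and Lemma 3.2 give (2.1) at $z$, with $Q=C/\beta-(2\delta/r^2)I$. By Lemma 3.1,

$$\lambda_{k+1}(Q)>\frac{\omega^2}{2\beta}-\frac{2\delta}{r^2}=L.$$

This contradicts Definition 2.2. ||

**Example 2.** In Example 1, take $f=0$ and $\delta\le b$. Then $\partial_\delta F(0)$ contains the $2n$ signed coordinate vectors of length $\sqrt k\,\delta/r$. For large $n$, no affine subspace of dimension $4k+2$ is within half this length of all of them. So for $L=0$, (3.2) is sharp up to a constant.

The algorithm uses Theorem 3.3 in the following form.

**Corollary 3.4** Under the hypotheses of Theorem 3.3, there is a subspace $U$ of codimension at most $4k+2$ such that, for every $g_0\in\partial F(x)$,

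$$F(x+u)-F(x)-(g_0,u)\le\delta/2\qquad\text{if }u\in U,\ \|u\|\le\delta/(4\omega).$$

*Proof.* Let $U$ be the orthogonal complement of the directions of the affine subspace. Denote the left side by $\psi\ge0$. Choose $g\in\partial F(x+u)$, and put $e=(g,u)-F(x+u)+F(x)\ge0$, so that $g\in\partial_eF(x)$.

Let $\theta=1$ if $e\le\delta$, and $\theta=\delta/e$ otherwise. Then $g'=g_0+\theta(g-g_0)$ lies in $\partial_\delta F(x)$, as does $g_0$. Hence

$$\min\{\psi,\delta\}\le\theta(e+\psi)=(g'-g_0,u)\le2\omega\|u\|\le\delta/2.\qquad||$$

## 4. Description of the Algorithm

The outer iteration is the accelerated proximal method with inexact steps [9, 15]. Each proximal problem is solved by cutting planes. The subspace $U$ is never computed.

Choose an integer $T\ge1$ and a number $H>0$, and put

$$\mu=\frac{\varepsilon T(T+1)}{4R^2},\qquad\delta_t=\frac{2\mu R^2}{Tt(t+1)},\qquad\rho_t=\frac R{\sqrt{Ht(t+1)}}.\tag{4.1}$$

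Iteration $t$ has a center $y_t$ and works with $\Phi(x)=F(x)+\frac\mu2\|x-y_t\|^2$. Let $\sigma=\rho_t/4$. For an ellipsoid $E=c+\Sigma^{1/2}B$ with $\Sigma$ positive definite, and for a convex set $K$, define

$$J(E)=\frac{\|c-y_t\|^2+\operatorname{tr}\Sigma}{2\sigma^2}-\frac12\ln\det\frac\Sigma{\sigma^2}-\frac n2,\qquad\Psi(K)=\inf\{J(E);\ E\subseteq K\}.$$

We have $J\ge0$, with equality for the ball $N(y_t,\sigma)$. Minimizing $J$ is a regularized form of the method of inscribed ellipsoids [22]. The same functional, a relative entropy of Gaussian measures, appears in confidence-weighted learning [4], and a regularized determinant is used in [19].

Set $v_0=x_0$ and $t=1$.

**Step 1.** Set $y_t=\big((t-1)x_{t-1}+2v_{t-1}\big)/(t+1)$ and $K=\mathbb R^n$. Empty the bundle.

**Step 2.** Find an ellipsoid $E\subseteq K$ with $J(E)\le\Psi(K)+1/100$. Call the oracle at its center $z$, obtaining $F(z)$ and $g_z\in\partial F(z)$. Add $z$ to the bundle, and intersect $K$ with

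$$\{x;\ (g_z+\mu(z-y_t),\,x-z)\le0\}.$$

**Step 3.** Let $\hat x$ minimize $\Phi$ over the bundle, and let $q$ minimize

$$M(x)=\max\{F(z)+(g_z,x-z);\ z\text{ in the bundle}\}+\frac\mu2\|x-y_t\|^2.$$

If $\Phi(\hat x)-M(q)>\delta_t$, return to Step 2.

**Step 4.** Set $x_t=\hat x$ and $v_t=v_{t-1}-\frac t2(y_t-q)$. If $t=T$, stop. Otherwise increase $t$ by one and return to Step 1.

For $z$ in the bundle, let $\ell_z(x)=\Phi(z)+(g_z+\mu(z-y_t),x-z)$. This is a tangent to one of the quadratics defining $M$, so

$$\ell_z\le M\le\Phi.\tag{4.2}$$

Whenever Step 3 returns to Step 2, we have $\ell_z(q)\le M(q)<\Phi(z)$, so $q$ satisfies every cut strictly. Hence the cuts have nonzero normals, $K$ has an interior, and Step 2 can be carried out.

## 5. Proof of Convergence

We first show that each cut raises $\Psi$ by a fixed amount, whatever the dimension.

**Lemma 5.1** Let $K$ be closed and convex. Let $E\subseteq K$ have center $c$ and satisfy $J(E)\le\Psi(K)+1/100$. If $h\ne0$ and $K'=\{x\in K;\ (h,x-c)\le0\}$, then $\Psi(K')\ge\Psi(K)+1/10$.

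*Proof.* Let $E'\subseteq K'$ have center $c'$. Write the matrices of $E$ and $E'$ as $\Sigma=VV^T$ and $\Sigma'=VD^2V^T$, where $D$ is diagonal with positive entries $d_i$. Let $d=\min_id_i$, $\bar c=(c+c')/2$ and $\Delta=(c'-c)/2$.

For any halfspace $\{x;\ (a,x)\le b\}$ containing $K$, the slacks satisfy

$$s=b-(a,c)\ge\|V^Ta\|,\qquad s'=b-(a,c')\ge\|DV^Ta\|.$$

An ellipsoid $\bar E$ with center $\bar c$ and matrix $\bar\Sigma$ lies in $K$ if $(\bar\Sigma a,a)\le(s+s')^2/4$ for all these halfspaces. We choose $\bar\Sigma$ in two cases.

A. If $d\le1/2$, take $\bar\Sigma=\frac14V(I+D)^2V^T$. The required inequality follows from the triangle inequality, and

$$\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}=\prod_i\frac{(1+d_i)^2}{4d_i}\ge\frac98.$$

B. If $d>1/2$, take $\bar\Sigma=W+\Delta\Delta^T$ with $W=VDV^T$. Then

$$(\bar\Sigma a,a)\le ss'+(s-s')^2/4=(s+s')^2/4.$$

Since $E'\subseteq K'$, we have $-2(h,\Delta)\ge\|DV^Th\|$. The same ratio of determinants is now

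$$1+(W^{-1}\Delta,\Delta)\ge1+\frac{(h,\Delta)^2}{(Wh,h)}\ge1+\frac d4\ge\frac98.$$

Both $D$ and $\frac14(I+D)^2$ are at most $\frac12(I+D^2)$. Also $\|\bar c-y_t\|^2+\|\Delta\|^2$ is the mean of $\|c-y_t\|^2$ and $\|c'-y_t\|^2$. In both cases, therefore,

$$\Psi(K)\le J(\bar E)\le\tfrac12\big(J(E)+J(E')-\ln\tfrac98\big).$$

Since $\ln(9/8)>0.11$, this gives $J(E')\ge\Psi(K)+1/10$. ||

Next we bound $\Psi$ from above. We shall require

$$H\ge T+256(k+1)(1+2\kappa/T).\tag{5.1}$$

Let $p_t$ be the exact minimizer of $\Phi$ in iteration $t$, and put $r_t^2=2\|p_t-y_t\|^2+\delta_t/\mu$.

**Lemma 5.2** Assume A.1 and (5.1). If $\|p_t-x^*\|\le4R$, then iteration $t$ makes at most

$$1+80\,r_t^2/\rho_t^2+40(k+1)\Lambda$$

oracle calls.

*Proof.* We drop the subscript $t$. Since $N(p,R)\subseteq N(x_0,6R)$, Corollary 3.4 applies at $p$ with radius $R$. By (4.1) and (5.1), we have $\rho\le R$, $\mu\rho^2\le\delta$, and

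$$\frac{16\omega^2}{\delta^2}=256(k+1)\Big(\frac L\delta+\frac2{R^2}\Big)\le\frac{Ht(t+1)}{R^2}=\frac1{\rho^2}.$$

The vector $g_0=\mu(y-p)$ lies in $\partial F(p)$, and

$$\Phi(p+w)-\Phi(p)=F(p+w)-F(p)-(g_0,w)+\tfrac\mu2\|w\|^2.$$

This is at most $\delta$ for $w\in U\cap\rho B$, by Corollary 3.4. By the Lipschitz condition, it is also at most $\delta$ for $\|w\|\le\tau=\min\{\rho,\delta/(4G)\}$. So the convex set $X=\{x;\ \Phi(x)\le\Phi(p)+\delta\}$ contains the ellipsoid with center $p$ and semi-axes $\rho/2$ on $U$ and $\tau/2$ on $U^\perp$.

Suppose Step 3 has just returned to Step 2 for the $j$-th time. Then $M(q)<\Phi(\hat x)-\delta$ and $M(p)\le\Phi(\hat x)$. Let $q'$ be the first point on the segment from $p$ to $q$ at which $M\le\Phi(\hat x)-\delta$. It minimizes $M$ on $[p,q']$, so strong convexity gives

$$\tfrac\mu2\|p-q'\|^2\le M(p)-M(q')\le\delta.$$

For $x\in X$ and $z$ in the bundle, (4.2) gives

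$$\ell_z\big(\tfrac12(x+q')\big)\le\tfrac12\big(\Phi(p)+\delta+\Phi(\hat x)-\delta\big)\le\Phi(z).$$

Thus $K\supseteq\frac12(X+q')$. In particular, $K$ contains an ellipsoid with semi-axes $\sigma$ on $U$ and $\tau/4$ on $U^\perp$, whose center $(p+q')/2$ is within $r$ of $y$. Evaluating $J$ on it yields

$$\Psi(K)\le8r^2/\rho^2+(4k+2)\ln(\rho/\tau).$$

By (4.1), $\mu\delta\ge\varepsilon^2/(4R^2)$. Hence $\rho/\delta\le(\mu\delta)^{-1/2}\le2R/\varepsilon$, and $\ln(\rho/\tau)\le\Lambda$. Finally, $\Psi(K)\ge j/10$ by Lemma 5.1. ||

The next lemma is the usual estimate for accelerated proximal steps, with the step lengths retained. Put $A_t=t(t+1)/(4\mu)$.

**Lemma 5.3** Let $T$ and $H$ be arbitrary, and let $\|x_0-x^*\|\le R$. If iteration $t$ is reached, then $\|p_t-x^*\|\le4R$. If it is completed, then

$$A_t(F(x_t)-F^*)+\tfrac12\|v_t-x^*\|^2+\tfrac18\sum_{s\le t}s(s+1)\|x_s-y_s\|^2\le R^2.\tag{5.2}$$

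*Proof.* At Step 4, $g=\mu(y_t-q)$ is a subgradient at $q$ of the piecewise linear part of $M$. Hence $F(z)\ge M(q)+\|g\|^2/(2\mu)+(g,z-y_t)$ for all $z$. By the test in Step 3,

$$F(z)\ge F(x_t)+(g,z-y_t)+\frac{\|g\|^2}{2\mu}+\frac\mu2\|x_t-y_t\|^2-\delta_t.\tag{5.3}$$

Let $a=A_t-A_{t-1}=t/(2\mu)$. Then

$$A_ty_t=A_{t-1}x_{t-1}+av_{t-1},\qquad v_t=v_{t-1}-ag,\qquad\mu a^2\le A_t.$$

Add (5.3) at $z=x_{t-1}$ with weight $A_{t-1}$ to (5.3) at $z=x^*$ with weight $a$. The terms containing $g$ are

$$a(g,x^*-v_{t-1})+\frac{A_t}{2\mu}\|g\|^2\ \ge\ \tfrac12\|v_t-x^*\|^2-\tfrac12\|v_{t-1}-x^*\|^2.$$

So the left side of (5.2) grows by at most $A_t\delta_t=R^2/(2T)$ in each iteration. It starts at no more than $R^2/2$. This proves (5.2).

By (5.2), $\|v_s-x^*\|\le\sqrt2R$. The formula for $y_s$ then gives

$$s(s+1)\|x_s-x^*\|\le(s-1)s\|x_{s-1}-x^*\|+2\sqrt2\,sR+s(s+1)\|x_s-y_s\|.$$

Summing over $s\le t$, and using the Cauchy–Schwarz inequality with (5.2), we get

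$$\|x_t-x^*\|\le\sqrt2R+R\sqrt{\frac{8(t+2)}{3t(t+1)}}\le4R.$$

Finally, (5.3) also holds with $p_t$ in place of $x_t$ and $g=\mu(y_t-p_t)$. Using this pair as the $t$-th step proves $\|p_t-x^*\|\le4R$, without assuming that iteration $t$ ends. ||

We can now prove the main theorem of this section.

**Theorem 5.4** Assume A.1 and (5.1). The algorithm stops with $F(x_T)-F^*\le\varepsilon$ after at most

$$T+4000H+40(k+1)\Lambda T$$

oracle calls. With $T=1+\lfloor\sqrt{\kappa/\Lambda}\rfloor$ and equality in (5.1), this number is

$$O\big((k+1)(\Lambda+\sqrt{\kappa\Lambda})\big).\tag{5.4}$$

*Proof.* By Lemmas 5.2 and 5.3, every iteration ends. Since $A_T=R^2/\varepsilon$, (5.2) gives the accuracy.

We have $\Phi(x_t)-\Phi(p_t)\le\delta_t$, so $\|x_t-p_t\|^2\le2\delta_t/\mu$. Hence $r_t^2\le4\|x_t-y_t\|^2+9\delta_t/\mu$. By (4.1) and (5.2),

$$\sum_{t\le T}t(t+1)r_t^2\le32R^2+18R^2,\qquad\text{that is,}\qquad\sum_{t\le T}r_t^2/\rho_t^2\le50H.$$

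Now sum the bounds of Lemma 5.2. ||

For a piecewise linear $F$, (5.4) is $O((k+1)\Lambda)$. This is the classical cost of a problem in $k+1$ variables [2, 17], although $F$ may depend on all $n$ variables, as in Example 1.

**Corollary 5.5** Assume A.1. Suppose also that $F(x)-F^*\ge\frac{\mu_0}2\|x-x^*\|^2$ for all $x$, and that $\varepsilon<\mu_0R^2/2$. Then an $\varepsilon$-optimal point can be found with

$$O\big((k+1)(\Lambda+\sqrt{\Lambda L/\mu_0})\,\ln(\mu_0R^2/\varepsilon)\big)$$

oracle calls.

*Proof.* For $j=0,1,\dots$, restart the algorithm from the last output with $R_j=2^{-j}R$ and $\varepsilon_j=\mu_0R_j^2/8$. Stop after the first run with $\varepsilon_j\le\varepsilon$.

By the growth condition, run $j$ ends within $R_{j+1}$ of $x^*$, so all the balls needed lie in $N(x_0,6R)$. Also $\mu_0R\le2G$, so $\varepsilon_j\le GR_j$. In each run $LR_j^2/\varepsilon_j=8L/\mu_0$ and $\varepsilon_j>\varepsilon/4$. Apply (5.4). ||

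## 6. The Implemented Algorithm

A. *The subproblem in Step 2 does not grow with $n$.* Suppose $K$ is defined by $j$ cuts, and let $P$ be the orthogonal projection on the span of their normals. Replace $c$ by $y_t+P(c-y_t)$ and $\Sigma$ by $P\Sigma P+\sigma^2(I-P)$. The ellipsoid stays in $K$, and $J$ does not increase, by Fischer's determinant inequality.

We may therefore work in dimension at most $j$. With $\Sigma=S^2$ and $S$ positive definite, $J$ is convex in $(c,S)$, and each cut has the form $(h,c)+\|Sh\|\le b$. So Step 2 is a convex program in $O(j^2)$ variables, to be solved to a fixed accuracy. Step 3 is the usual quadratic program of a bundle method.

B. *The numbers $k$, $L$ and $G$ need not be known.* By (5.2), any completed run returns an $\varepsilon$-optimal point. Try $H=1,2,4,\dots$, and for each $H$ try $T=1,2,4,\dots,H$. Abandon a run after $5000H$ calls, and stop at the first completed run.

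Let $Z=(k+1)(\Lambda+\sqrt{\kappa\Lambda})$. By Theorem 5.4, some run is completed once $H$ exceeds a constant multiple of $Z$. The total number of calls is $O(Z\ln Z)$.

## 7. A Lower Bound

In this section the oracle returns $F(x)$ and the whole set $\partial F(x)$. We start from a smoothed maximum of affine functions, as in [10], with random directions [24] and random offsets to prevent ties (compare [19]). The smoothing is arranged in a tree, so that its curvature is large in at most $k$ directions at any point. We then convert that curvature into kinks by a fine corrugation, a device suggested by Nash [16].

Fix $k\ge1$ and $L,R,\varepsilon>0$. Let $d\ge0$ be the largest integer with $3072\,d^2(2d+3)4^d\le\kappa$, and put

$$m=\lceil k/2\rceil,\qquad T=2^d,\qquad\nu=mT.$$

For an absolute constant $c_0>0$,

$$c_0\,k\Big(1+\frac{\sqrt\kappa}{\ln^{3/2}(2+\kappa)}\Big)\le\nu\le k(1+\sqrt\kappa).\tag{7.1}$$

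After rescaling, we may assume $R=1$, $\varepsilon=1/(16\sqrt\nu)$ and $L=\kappa\varepsilon$. Put

$$\gamma=\frac\varepsilon{(2d+3)T},\qquad c=\min\{\gamma,L/6\},\qquad\zeta=\frac\gamma{20\,\nu^{\nu+2}}.$$

Choose $D>0$ so that $ct^2/2\ge t+4\varepsilon$ for all $t\ge D$.

Let $s$ be a $C^\infty$ function which vanishes on $(-\infty,-1]$, such that $s''$ is even, at most 1, positive on $(-1,1)$, zero elsewhere, and of integral 1. Then $s(z)-s(-z)=z$. Let $\eta\in(0,\zeta]$ be the result of applying the map $t\mapsto\gamma s(t/\gamma-1)$ to $\zeta$ a total of $d$ times, and put $\gamma'=\eta/(5m)$.

*The tree.* Take $m$ complete binary trees of depth $d$, called *blocks*. Leaf $t=1,\dots,T$ of block $i$ has the value

$$a_{it}(x)=(u_{it},x)-b_{it},\qquad\|u_{it}\|=1,\quad0\le b_{it}-(t-1)\varepsilon/T\le\gamma.$$

The internal nodes of the blocks are *lower* nodes and have width $\gamma$. Join the blocks into one binary tree by $m-1$ further nodes. Join the result, at the root, to one more leaf, the *floor*, with value $-3\varepsilon+c\|x\|^2/2$. These $m$ joining nodes are *upper* nodes and have width $\gamma'$.

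A node $\alpha$ of width $\gamma_\alpha$, whose children have values $A$ and $A'$, has the value

$$A'+\gamma_\alpha s(\xi_\alpha/\gamma_\alpha),\qquad\xi_\alpha=A-A'.$$

This value is symmetric and nondecreasing in $A$ and $A'$. It lies between $\max\{A,A'\}$ and $\max\{A,A'\}+\gamma_\alpha$, and it equals the maximum if $|\xi_\alpha|\ge\gamma_\alpha$.

Let the *weight* $w_\alpha\ge0$ be the derivative of the root value with respect to the value of $\alpha$. The weights of two siblings add up to that of their parent. Put $\theta_\alpha=w_\alpha s''(\xi_\alpha/\gamma_\alpha)/\gamma_\alpha$. By the chain rule, the Hessian of the root value is

$$w_0cI+\sum_\alpha\theta_\alpha\nabla\xi_\alpha\nabla\xi_\alpha^T,\tag{7.2}$$

where $w_0\in[0,1]$ is the weight of the floor.

*The corrugation.* For an upper node put $\phi_\alpha=\theta_\alpha$. For a lower node put $\phi_\alpha=L_0\,s(\theta_\alpha/L_0-2)$, where $L_0=d/(\gamma m)$. For lower nodes we then have

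$$0\le\theta_\alpha-\phi_\alpha\le2L_0,\qquad\phi_\alpha=0\ \text{ if }\theta_\alpha\le L_0.\tag{7.3}$$

Let $\Pi_j(t)=\frac12(t-j)(j+1-t)$ for integers $j$, and $\Pi=\max_j\Pi_j$. Since $\Pi_j(t)-\Pi_{j-1}(t)=t-j$, we have $\Pi=\Pi_j\ge0$ on $[j,j+1]$. For small $h>0$, define

$$F(x)=\Gamma+\frac c2\|x\|^2,\qquad\Gamma=\text{root value}+h^2\sum_\alpha\phi_\alpha\,\Pi(\xi_\alpha/h).\tag{7.4}$$

Note that $\Gamma$ is a fixed function of the leaf values.

Call a node or leaf *dominated* if its value is smaller than its sibling's by more than the parent's width. Call it *live* if neither it nor any ancestor is dominated.

**Lemma 7.1** (a) Lowering the values of leaves which are not live does not change $\Gamma$.

(b) If a leaf of a block is live, the block value exceeds the leaf value by at most $2d\gamma$, and the root value exceeds the block value by at most $2m\gamma'$. Raising this leaf by at least $\zeta$ raises the block value by at least $\eta$.

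*Proof.* (a) By induction from the leaves, every live node keeps its value, and each dominated child of a live node stays dominated. Hence the live nodes keep their weights. At a node with two live children, $\xi_\alpha$ and $\theta_\alpha$ are unchanged. At every other node, $\theta_\alpha=0$ before and after the change.

(b) A parent exceeds an undominated child by at most twice the width. This gives the first two claims. If an undominated child of a lower node rises by at least $t$, the parent rises by at least $\gamma s(t/\gamma-1)$, because $s$ is convex and $s(-1)=0$. Apply this $d$ times. ||

**Lemma 7.2** There is an $h>0$ for which the following holds whenever $|(u,u')|\le1/(2\nu)$ for the vectors $u,u'$ of any two distinct leaves. The function $F$ is convex and piecewise $L$-smooth on $\mathbb R^n$, and $\dim\partial F\le k$ everywhere. It is 3-Lipschitz on $N(0,6)$, it has a minimizer in $B$, and $F^*<-2\varepsilon$.

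*Proof.* The sibling of the floor is dominated whenever the floor exceeds all other leaves by at least $\varepsilon$, since $d\gamma+m\gamma'<\varepsilon$. In that case all $\phi_\alpha$ vanish, and

$$F(x)=-3\varepsilon+c\|x\|^2.\tag{7.5}$$

This happens for $\|x\|\ge D$. It also happens at $x^\circ=-\sum u_{it}/(2\sqrt\nu)$, where $\|x^\circ\|\le1$ and all $a_{it}\le-4\varepsilon$. The right side of (7.5) is a lower bound for $F$ everywhere. This proves the claims about the minimizer and $F^*$.

Near any point $x$, the function $F$ is the maximum of the finitely many smooth functions obtained by replacing each $\Pi$ in (7.4) by a $\Pi_j$ active at $x$. Since $\Pi_j''=-1$, (7.2) shows that their Hessians near $x$ are

$$(1+w_0)cI+\sum_{\alpha\text{ lower}}(\theta_\alpha-\phi_\alpha)\nabla\xi_\alpha\nabla\xi_\alpha^T+\mathcal E_h.\tag{7.6}$$

Each term of the error $\mathcal E_h$ carries a factor $h$ or $h^2$ and vanishes outside $N(0,D)$. By compactness, we can fix $h$ so that $\|\mathcal E_h\|\le c$ and the corrugation is 1-Lipschitz, uniformly over all data with $\|u_{it}\|\le1$ and $0\le b_{it}\le D+2$. For all such data, (7.6) is positive semidefinite. So $F$ is locally convex, hence convex, and it is 3-Lipschitz on $N(0,6)$.

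For a lower node, $\nabla\xi_\alpha$ is a difference of convex combinations of the vectors $u$ under its two children. Hence $(\nabla\xi_\alpha,w)^2\le2\sum(u,w)^2$, where the sum is over the leaves under $\alpha$. Each leaf of a block lies under $d$ lower nodes, and the Gram matrix of the $u_{it}$ has norm at most $3/2$. By (7.3), the norm of (7.6) is at most

$$3c+6dL_0=3c+1536\,d^2(2d+3)T^2\varepsilon\le L.$$

Finally, the gradients at $x$ of the active functions differ only by combinations of those $\nabla\xi_\alpha$ for which $\phi_\alpha(x)>0$. The weights on each lower level add up to at most 1, so the sum of $\theta_\alpha$ over the lower nodes is at most $d/\gamma=mL_0$. By (7.3), at most $m-1$ lower nodes have $\phi_\alpha(x)>0$. Counting the upper nodes as well, $\dim\partial F(x)\le2m-1\le k$. ||

**Theorem 7.3** Let $k\ge1$ and $L,R,\varepsilon>0$, let $\nu$ be the integer in (7.1), and let $n$ be sufficiently large. Consider any randomized algorithm making fewer than $\nu$ calls, each of which returns $F(x)$ and $\partial F(x)$. There is a convex, piecewise $L$-smooth function $F$ on $\mathbb R^n$ such that:

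(a) $\dim\partial F(x)\le k$ for all $x$, and $F$ has a minimizer in $N(0,R)$;

(b) $F$ is $G$-Lipschitz on $N(0,6R)$, with $GR/\varepsilon=48\sqrt\nu$;

(c) with probability at least $9/10$, the output of the algorithm is not $\varepsilon$-optimal.

*Proof.* Choose the $u_{it}$ uniformly on the unit sphere and the $b_{it}$ uniformly in their intervals, all independently. Fix the random choices of the algorithm. We may suppose that it makes $\nu-1$ calls, and we regard its output as a $\nu$-th point. Below, "leaf" excludes the floor.

A *schedule* is a sequence $\pi=(\pi_1,\dots,\pi_{\nu-1})$ of leaves. For each schedule, consider a fictitious run. Its $j$-th call is answered for the function $F_{\pi,j}$, obtained from (7.4) by giving the constant value $-D-2$ to every leaf other than $\pi_1,\dots,\pi_j$. This function is convex by the choice of $h$.

Let $x_j^\pi$ be the $j$-th point of this run. Call a leaf *hidden* from $x_j^\pi$ if it is not among $\pi_1,\dots,\pi_{j-1}$. The point is independent of the data of its hidden leaves. There are at most $\nu^\nu$ such points. Consider two events.

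A. The hypothesis of Lemma 7.2 holds. Also $|(u,x_j^\pi)|\le\gamma/2$ whenever $\|x_j^\pi\|\le D$ and $u$ belongs to a leaf hidden from $x_j^\pi$.

B. At no $x_j^\pi$ are two hidden leaves from different blocks both live for $F$.

The numbers $\nu$, $\gamma$ and $D$ do not depend on $n$. By concentration on the sphere, A therefore fails with probability at most $1/20$ for large $n$.

For B, fix a point and two hidden leaves from different blocks. Condition on everything except the offset of the first leaf. If both leaves are live, their block values differ by at most $2m\gamma'$, and the second of these values is fixed. Since $4m\gamma'<\eta$, Lemma 7.1(b) confines the offset to a set of diameter at most $\zeta$. So B fails with probability at most $\nu^{\nu+2}\zeta/\gamma=1/20$.

Suppose both events hold, and let $\|x_j^\pi\|\le D$. Of two hidden leaves in the same block, the later is smaller than the earlier by at least $\varepsilon/T-2\gamma>2d\gamma$. By Lemma 7.1(b) it is not live. Together with B, this shows that at most one hidden leaf is live at $x_j^\pi$.

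We now build a schedule whose fictitious run is the true run. Given $\pi_1,\dots,\pi_{j-1}$, let $x$ be the next point.

- If $\|x\|>D$, choose $\pi_j$ arbitrarily. Both $F$ and $F_{\pi,j}$ are given by (7.5) near $x$.
- If $\|x\|\le D$, let $\pi_j$ be the live hidden leaf, or any leaf if there is none. The other hidden leaves are not live at any point near $x$, since domination is a strict inequality. Their values there are at least $-D-2$. By Lemma 7.1(a), $F=F_{\pi,j}$ near $x$.

In both cases the two answers agree.

Some leaf is hidden from the output $x_\nu^\pi$. If $\|x_\nu^\pi\|\le D$, this leaf gives

$$F(x_\nu^\pi)\ge-\tfrac32\gamma-(T-1)\varepsilon/T\ge-\varepsilon.$$

Otherwise $F(x_\nu^\pi)>0$ by (7.5). Since $F^*<-2\varepsilon$, the output is not $\varepsilon$-optimal.

Averaging over the random choices of the algorithm, we find fixed data which satisfy the hypothesis of Lemma 7.2 and for which (c) holds. That lemma gives (a) and (b). ||

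**Remark.** If the corrugation is omitted from (7.4), then $F$ is $C^\infty$. Its Hessian is (7.6) without $\mathcal E_h$, plus a positive semidefinite matrix of rank at most $k$. The rest of the proof is unchanged. So the lower bound holds for both classes of Property 2.1.
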